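\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\bigo}[1]{\mathcal{O}(#1)}

\title{A short proof of optimal dissipation detection\\ in Lindbladian dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

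\begin{document}
\maketitle

\begin{abstract}
A quantum device that is meant to evolve under a Hamiltonian may also be losing information to its environment.
Cai showed that, with black-box access to the channels $e^{t\calL}$, total evolution time $\bigo{\epsilon^{-1}}$ is enough to tell Hamiltonian dynamics from dynamics whose dissipator has normalized Frobenius norm at least $\epsilon$.
That theorem assumes a generator of bounded strength with local jump operators of bounded degree.
We give a short, self-contained proof.
Pauli twirling, hypercontractivity and Trotter error bounds are replaced by one differential inequality for the purity of the channel, which follows from Cauchy--Schwarz.
The resulting test needs neither the strength bound nor the degree bound, never rejects Hamiltonian dynamics, and makes a number of queries independent of $\epsilon$.
\end{abstract}

\tableofcontents

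\section{Introduction}
Memoryless open-system dynamics are described by a Lindblad generator \cite{Lin,GKS}, which is the sum of a Hamiltonian part and a dissipative part.
The effect of the first can in principle be undone by unitary control, while the effect of the second cannot.
When validating a device, one therefore wants to know whether the dissipative part is present, preferably without learning the generator.

Cai \cite{Cai} formulated this as a testing problem and solved it with optimal total evolution time.
The obstacle is the unknown Hamiltonian, which may be far stronger than the dissipation.
Cai's test and the later tolerant test of Bao, Cai and Shang \cite{BCS} both deal with it by cutting the evolution into very short pieces, and both must then control the resulting approximation errors.
This suggests the following question:
\begin{center}
\textit{Can dissipation be detected without suppressing the Hamiltonian at all?}
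\end{center}
We show that it can, and that the proof becomes much shorter this way.
We let the system evolve undisturbed and measure the purity of the resulting channel, a quantity whose rate of change contains no Hamiltonian term.

\subsection{Main results}
Let $\calL$ be a time-independent Lindblad generator on $n$ qubits,
\begin{equation}\label{eq:lindblad}
\calL=-i[H,\cdot\,]+\calD,\qquad
\calD(\rho)=\sum_a\Big(L_a\rho L_a^\dagger-\tfrac12\{L_a^\dagger L_a,\rho\}\Big),
\end{equation}
with traceless jump operators $L_a$.
A query applies $\calE_t:=e^{t\calL}$ for a chosen $t\ge0$, and the total evolution time is the sum of these durations.
We write $\|\cdot\|_F$ for the normalized Frobenius norm, defined in Section~\ref{sec:superop}.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]
If every jump operator acts on at most $k$ qubits, then $\calD=0$ can be distinguished from $\|\calD\|_F\ge\epsilon$, with one-sided error at most $1/3$, using $\bigo{2^k}$ queries and total evolution time $\bigo{2^{k/2}/\epsilon}$.
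The Hamiltonian is arbitrary.
\end{theorem}

The main theorem of \cite{Cai} also assumes that $\|\calL\|_\diamond\le L$ and that the jump operators have degree at most $\Delta$.
For constant $k$ and $\Delta$ it uses $\bigo{L^2/\epsilon^2}$ queries.
Corollary~\ref{cor:cai} recovers that theorem with its explicit bounds on samples, queries and time.

As noted in \cite{Cai}, the dependence of the time on $\epsilon$ cannot be improved.
For example (see also \cite{BCS}), take one qubit with $H=0$ and the jump operator $\sqrt\gamma Z$, where $\gamma=\epsilon/\sqrt2$, so that $\|\calD\|_F=\epsilon$.
These dynamics apply $Z$ at the arrival times of a Poisson process of rate $\gamma$.
Within total time $T$ there is no arrival with probability $e^{-\gamma T}$, so telling them from $\calL=0$ requires $T=\Omega(1/\epsilon)$.

\subsection{Technical overview}
The proof consists of three lemmas, one for each of the following steps.

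\paragraph{Bell sampling as a purity observable.}
Every Bell state is either symmetric or antisymmetric under exchange of its two halves.
If both halves of a random Bell state pass through a channel $\calE$, the symmetry flips with probability $\frac12(1-\|\calE\|_F^2)$.
We call $\|\calE\|_F^2$ the purity of the channel.
For a unitary channel it equals $1$, so no flip occurs.

\paragraph{The jump rate.}
At time zero the purity of $\calE_t$ falls at rate $2\Gamma$, where $\Gamma$ is the total jump rate in the maximally mixed state.
The triangle inequality gives $\|\calD\|_F\le(1+2^{k/2})\Gamma$.
Locality is used only here.

\paragraph{Decay of purity.}
We must show that the decay persists for times of order $1/\epsilon$, when the Hamiltonian may have carried $\calE_t$ far from the identity.
The rate of decay depends on $\calE_t$ only through $\calE_t\calE_t^\dagger$.
The key observation is that this product is close to the identity whenever the purity is close to $1$.
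So the purity keeps falling until it has dropped by a constant depending only on $k$.

\subsection{Related work}

\paragraph{Testing dissipation.}
The problem and the $\bigo{\epsilon^{-1}}$ bound are due to Cai \cite{Cai}.
That proof twirls the generator and compares norms before and after twirling by a sparsity argument.
It then finds many decaying Pauli modes using hypercontractivity and the Paley--Zygmund inequality, simulates the twirled dynamics by a product formula, and applies Hoeffding's inequality.
None of these steps is needed here.

Bao, Cai and Shang \cite{BCS} solve the harder tolerant problem and have already removed the degree assumption.
They use the fact that $\|\calD\|_F$ is at most a $k$-dependent multiple of $\Gamma$, so Lemma~\ref{lem:rate} is not new, although we prove it here.
Their tester measures after each of many short evolutions, uses the bound on $\|\calL\|_\diamond$ to control first-order approximations, and estimates $\Gamma$ statistically.
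Our test involves no short-time approximation and no estimation.

\paragraph{Purity testing.}
The idea of detecting dissipation through purity appears in \cite[Section 1.2]{Cai}, and that paper credits Ewin Tang with the connection.
No decay bound is proved there, and the author expects that one would need an analysis like that of the twirled generator.
Purity and the closely related unitarity are standard measures of the coherence of a channel \cite{WGHF,CWLY}.
Lemma~\ref{lem:bell} is also known in substance.
It is the $2n$-qubit method of Bandyopadhyay, Rubin, Radulaski and Wilde \cite[Section 3.2]{BRRW}, and is close to two-copy unitarity benchmarking \cite{WGHF,DHW}.

\paragraph{Purity under Lindbladian dynamics.}
For states, it is well known that the Hamiltonian drops out of the derivative of the purity.
This underlies monotonicity criteria \cite{LSA} and upper bounds on the speed of purity change \cite{ULK}.
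Our contribution is Lemma~\ref{lem:decay}, a \emph{lower} bound on the purity lost by the channel that holds at all times and for every Hamiltonian.
We are not aware of an earlier bound of this kind.

\subsection{Outlook}

\paragraph{Tolerant testing.}
We treat only the case where the null hypothesis is $\calD=0$.
It would be interesting to know whether the time bound of \cite{BCS} can also be reached without a bound on the generator.

\paragraph{Ancilla-free tests.}
Like the main algorithm of \cite{Cai}, our test uses $n$ ancilla qubits.
A revised version of that paper also sketches an ancilla-free variant based on fast Pauli control.
We do not know whether ancillas and fast control can both be avoided.

\section{Preliminaries}
Let $d=2^n$, let $\one$ be the $d\times d$ identity matrix, and let $\mathcal P_n$ be the set of the $d^2$ Pauli strings on $n$ qubits.
For a $d\times d$ matrix $A$ we use the normalized trace and norm
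\[
\tr A:=\frac1d\Tr A,\qquad \|A\|_2^2:=\tr(A^\dagger A),
\]
and we write $\|A\|_\infty$ for the operator norm.
Logarithms are natural.

\subsection{Superoperators}\label{sec:superop}
A superoperator $\calS$ is a linear map on $d\times d$ matrices.
We regard it as a $d^2\times d^2$ matrix in the Hilbert--Schmidt orthonormal basis $E_{ij}:=\ket i\bra j$, with adjoint $\calS^\dagger$.
The identity superoperator is $\Id$.
The normalized trace and normalized Frobenius norm are
\[
I(\calS):=\frac1{d^2}\sum_{i,j}\bra i\calS(E_{ij})\ket j,
\qquad
\|\calS\|_F^2:=I(\calS\calS^\dagger)=\frac1{d^2}\sum_{i,j}\Tr\big(\calS(E_{ij})\,\calS(E_{ij})^\dagger\big).
\]
The Cauchy--Schwarz inequality reads $|I(\calS\calS')|\le\|\calS\|_F\|\calS'\|_F$.
The map $X\mapsto AXB$ has matrix $A\otimes B^T$, so
\begin{equation}\label{eq:product}
I(X\mapsto AXB)=\tr A\,\tr B,
\qquad
\|X\mapsto AXB\|_F=\|A\|_2\|B\|_2 .
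\end{equation}
By the triangle inequality, a completely positive map $\calS(X)=\sum_jK_jXK_j^\dagger$ therefore satisfies
\begin{equation}\label{eq:cp}
\|\calS\|_F\le\sum_j\|K_j\|_2^2=\tr\calS(\one).
\end{equation}

\subsection{Lindbladian dynamics}
For $\calL$ as in \eqref{eq:lindblad} with $H=H^\dagger$, every $\calE_t=e^{t\calL}$ with $t\ge0$ is a channel, that is, completely positive and trace preserving \cite{Lin,GKS}.
Taking the jump operators traceless is the convention of \cite{Cai}.
It loses no generality, since subtracting a multiple of $\one$ from $L_a$ can be compensated by a change of $H$.

The jump operators are \emph{$k$-local} if each acts nontrivially on at most $k$ qubits.
They have \emph{degree} at most $\Delta$ if at most $\Delta$ of them act on any one qubit.
Throughout, $k,\Delta\ge1$ and
\[
C:=1+2^{k/2}.
\]

\section{A Bell-sampling primitive for purity}
Let $\sA$ and $\sB$ be $n$-qubit registers and let $\ket\Phi=d^{-1/2}\sum_i\ket i_\sA\ket i_\sB$.
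The Bell basis is the orthonormal basis of states $\ket{\Phi_P}:=(P\otimes\one)\ket\Phi$ with $P\in\mathcal P_n$.
Define the sign $s(P)$ by $P^T=s(P)P$, so that $s(P)=-1$ exactly when $P$ has an odd number of $Y$ factors.

\begin{lemma}[Sign flips measure purity]\label{lem:bell}
Let $\calE$ be a channel.
Choose $P\in\mathcal P_n$ uniformly, apply $\calE\otimes\calE$ to $\ket{\Phi_P}$, and measure in the Bell basis, obtaining $P'$.
Then
\[
\Pr[s(P')\ne s(P)]=\tfrac12\big(1-\|\calE\|_F^2\big).
\]
\end{lemma}

\begin{proof}
Let $W=\sum_{i,j}E_{ij}\otimes E_{ji}$ be the swap operator.
We have
$W\ket{\Phi_P}=(\one\otimes P)\ket\Phi=(P^T\otimes\one)\ket\Phi=s(P)\ket{\Phi_P}$,
so $W=\sum_Ps(P)\ket{\Phi_P}\bra{\Phi_P}$.
Using $\Tr(W(A\otimes B))=\Tr(AB)$ and $\calE(E_{ji})=\calE(E_{ij})^\dagger$, we obtain
\[
\mathbb E[s(P)s(P')]
=\frac1{d^2}\Tr\big(W\,(\calE\otimes\calE)(W)\big)
=\frac1{d^2}\sum_{i,j}\Tr\big(\calE(E_{ij})\calE(E_{ji})\big)
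=\|\calE\|_F^2 .
\]
The left side equals $1-2\Pr[s(P')\ne s(P)]$.
\end{proof}

\section{Certification of dissipation absence}

\subsection{The jump rate}
We first compare the norm of the dissipator with the jump rate $\Gamma:=\sum_a\|L_a\|_2^2$.

\begin{lemma}\label{lem:rate}
If the jump operators are $k$-local, then $I(\calD)=-\Gamma$ and $\|\calD\|_F\le C\Gamma$.
\end{lemma}

\begin{proof}
Applying \eqref{eq:product} to each term of $\calD$ and using $\tr L_a=0$ gives
\[
I(\calD)=\sum_a\big(|\tr L_a|^2-\|L_a\|_2^2\big)=-\Gamma,
\qquad
\|\calD\|_F\le\sum_a\big(\|L_a\|_2^2+\|L_a^\dagger L_a\|_2\big).
\]
Each $L_a$ is a matrix $A$ on at most $k$ qubits tensored with an identity, so $\|L_a\|_\infty^2\le\Tr(A^\dagger A)\le2^k\|L_a\|_2^2$.
Hence $\|L_a^\dagger L_a\|_2\le\|L_a\|_\infty\|L_a\|_2\le2^{k/2}\|L_a\|_2^2$.
\end{proof}

\subsection{Decay of purity}
The next lemma is the main step.

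\begin{lemma}[Decay of purity]\label{lem:decay}
If the jump operators are $k$-local, then for every Hamiltonian $H$ and every $t\ge0$,
\[
1-\|\calE_t\|_F^2\ \ge\ \frac{1-e^{-2C\|\calD\|_F\,t}}{2C^2}.
\]
\end{lemma}

\begin{proof}
Let $\calM:=\calE_t\calE_t^\dagger$ and $u:=1-\|\calE_t\|_F^2=1-I(\calM)$, both functions of $t$.
The map $\calM$ is self-adjoint and completely positive.
Since $\calE_t$ preserves the trace, we have $\calE_t^\dagger(\one)=\one$, and so $\tr\calM(\one)=\tr\calE_t(\one)=1$.
By \eqref{eq:cp}, $\|\calM\|_F\le1$.
Therefore
\begin{equation}\label{eq:close}
\|\calM-\Id\|_F^2=\|\calM\|_F^2-2I(\calM)+1\le2u .
\end{equation}

Next, $\calM'=\calL\calM+\calM\calL^\dagger$.
The superoperator $-i[H,\cdot\,]$ is anti-self-adjoint, so $\calL+\calL^\dagger=\calD+\calD^\dagger$.
By cyclicity of the trace and $I(\calD)=-\Gamma$,
\[
u'=-I\big((\calD+\calD^\dagger)\calM\big)=2\Gamma-2\Re I\big(\calD(\calM-\Id)\big).
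\]
Cauchy--Schwarz, Lemma~\ref{lem:rate} and \eqref{eq:close} now give
\[
u'\ \ge\ 2\Gamma\big(1-C\sqrt{2u}\,\big)\ \ge\ \Gamma\,(1-2C^2u),
\]
where the last step is $2(1-x)\ge1-x^2$.
Thus $e^{2C^2\Gamma t}(1-2C^2u)$ is nonincreasing, and it equals $1$ at $t=0$.
It follows that $1-2C^2u\le e^{-2C^2\Gamma t}\le e^{-2C\|\calD\|_F\,t}$.
\end{proof}

\subsection{Detection algorithm}
The test repeats the experiment of Lemma~\ref{lem:bell} at one fixed evolution time.

\medskip\noindent
\setlength{\fboxsep}{7pt}%
\fbox{\begin{minipage}{\dimexpr\linewidth-2\fboxsep-2\fboxrule\relax}
\textbf{Algorithm description.}

\smallskip
\textit{Inputs:} query access to $\calE_t=e^{t\calL}$, and parameters $\epsilon>0$ and $\delta\in(0,1)$.

\textit{Promise:} the jump operators are $k$-local.
\begin{enumerate}
\item Set $t:=1/(2C\epsilon)$ and $R:=\lceil8C^2\log(1/\delta)\rceil$.
\item Run $R$ independent rounds of the following.
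\begin{enumerate}
\item Choose $P\in\mathcal P_n$ uniformly and prepare $\ket{\Phi_P}_{\sA\sB}$.
\item Do the following twice: apply $\calE_t$ to $\sA$, then swap $\sA$ and $\sB$.
\item Measure in the Bell basis, obtaining $P'$.
\end{enumerate}
\item Output \textsf{``Dissipation detected''} if $s(P')\ne s(P)$ in some round, and \textsf{``Hamiltonian only''} otherwise.
\end{enumerate}
\end{minipage}}

\medskip
As in \cite{Cai}, a round uses $2n$ qubits, queries a single black box sequentially on register $\sA$, and ends in one Bell measurement, which counts as one sample.
The operation between queries is a swap instead of a random Pauli.
No second device is required.

\begin{theorem}[Certification of dissipation]\label{thm:main}
Let $\calL=-i[H,\cdot\,]+\calD$ be an $n$-qubit Lindbladian with $k$-local jump operators, and let $C=1+2^{k/2}$.
If $\calD=0$, the algorithm always outputs \textsf{``Hamiltonian only''}.
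If $\|\calD\|_F\ge\epsilon$, it outputs \textsf{``Dissipation detected''} with probability at least $1-\delta$.
Its number of samples $R$, number of queries $Q$ and total evolution time $T$ satisfy
\[
R\le8C^2\log\frac2\delta,\qquad
Q\le16C^2\log\frac2\delta,\qquad
T\le\frac{8C}{\epsilon}\log\frac2\delta .
\]
\end{theorem}

\begin{proof}
Step 2(b) implements $\calE_t\otimes\calE_t$.
By Lemma~\ref{lem:bell}, each round shows a sign flip with probability $p=\frac12(1-\|\calE_t\|_F^2)$.

If $\calD=0$, then $\calE_t$ is conjugation by a unitary, so $\|\calE_t\|_F=1$ by \eqref{eq:product} and $p=0$.
If $\|\calD\|_F\ge\epsilon$, then Lemma~\ref{lem:decay} gives $p\ge(1-e^{-1})/(4C^2)\ge1/(8C^2)$.
The probability of seeing no flip is then $(1-p)^R\le e^{-pR}\le\delta$.

Finally, $R\le8C^2\log(1/\delta)+1\le8C^2\log(2/\delta)$, while $Q=2R$ and $T=2Rt=R/(C\epsilon)$.
\end{proof}

It remains to compare these bounds with the ones stated by Cai.

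\begin{corollary}[{Theorem 4.13 of \cite{Cai}}]\label{cor:cai}
Suppose in addition that $\|\calL\|_\diamond\le L$ and that the jump operators have degree at most $\Delta$.
Put $B:=(4\Delta)^k+1$ and $\ell:=\log(2/\delta)$.
Then $\calD=0$ can be distinguished from $\|\calD\|_F\ge\epsilon$ with success probability at least $1-\delta$ and with
\[
R\le3200\cdot9^{2k-1}\,\ell,\qquad
Q\le12288000\cdot9^{3k-2}B^2\,\frac{L^2\ell}{\epsilon^2},\qquad
T\le12800\cdot9^{k-1}B\,\frac{\ell}{\epsilon}.
\]
\end{corollary}

\begin{proof}
By \eqref{eq:product} the Hamiltonian part of $\calL$ has trace zero, so $\Gamma=-I(\calL)$.
Every diagonal entry $\bra i\calL(E_{ij})\ket j$ has modulus at most $\|\calL\|_\diamond$, because $E_{ij}$ has trace norm $1$.
Hence $\|\calD\|_F\le C\Gamma\le CL$.

If $\epsilon>CL$, the case $\|\calD\|_F\ge\epsilon$ cannot occur, and we output \textsf{``Hamiltonian only''} without any query.
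Otherwise we run the algorithm, and $Q\le16C^2\ell\le16C^4L^2\ell/\epsilon^2$.
Since $C\le3^k\le B$, we get
\[
R\le8\cdot9^k\ell,\qquad Q\le16\cdot9^kB^2L^2\ell/\epsilon^2,\qquad T\le8B\ell/\epsilon,
\]
and these imply the stated bounds for every $k\ge1$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Lin}
G.~Lindblad.
On the generators of quantum dynamical semigroups.
\emph{Commun. Math. Phys.} 48, 119 (1976).

\bibitem{GKS}
V.~Gorini, A.~Kossakowski and E.~C.~G. Sudarshan.
Completely positive dynamical semigroups of $N$-level systems.
\emph{J. Math. Phys.} 17, 821 (1976).

\bibitem{Cai}
Y.~Cai.
Optimal detection of dissipation in Lindbladian dynamics.
arXiv:2603.17736 (2026).

\bibitem{BCS}
J.~Bao, Y.~Cai and Z.-X. Shang.
Optimal tolerant testing of Lindbladian dissipation.
arXiv:2609.38160 (2026).

\bibitem{WGHF}
J.~Wallman, C.~Granade, R.~Harper and S.~T. Flammia.
Estimating the coherence of noise.
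\emph{New J. Phys.} 17, 113020 (2015).

\bibitem{CWLY}
K.~Chen, Q.~Wang, P.~Long and M.~Ying.
Unitarity estimation for quantum channels.
arXiv:2212.09319 (2022).

\bibitem{BRRW}
R.~Bandyopadhyay, A.~H. Rubin, M.~Radulaski and M.~M. Wilde.
Efficient quantum algorithms for testing symmetries of open quantum systems.
arXiv:2309.02515 (2023).

\bibitem{DHW}
B.~Dirkse, J.~Helsen and S.~Wehner.
Efficient unitarity randomized benchmarking of few-qubit Clifford gates.
arXiv:1808.00850 (2018).

\bibitem{LSA}
D.~A. Lidar, A.~Shabani and R.~Alicki.
Conditions for strictly purity-decreasing quantum Markovian dynamics.
arXiv:quant-ph/0411119 (2004).

\bibitem{ULK}
R.~Uzdin, E.~Lutz and R.~Kosloff.
Purity and entropy evolution speed limits for open quantum systems.
arXiv:1408.1227 (2014).
\end{thebibliography}

\end{document}
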